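# Bounded-Length Explanations Trace Unlimited Poison Insertion in Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses against data poisoning fail once the attacker inserts enough examples. EnsembleSHAP suggests a guarantee that may outlast them: when an attack causes a wrong prediction, the explanation should contain something the attacker put there. We study this guarantee for binary classification with $n$ clean examples. An explanation is a list of training examples. The attacker knows the clean data and the test point, and may insert any number of examples, but may not delete or change any.

Let the hypothesis class have VC dimension $v$ and dual VC dimension $v^*$. We prove three results.

1. On realizable data, a privately randomized list of length $O((vv^*)^3/\varepsilon^2)$ makes the probability of an untraced error $O((n^{\varepsilon}+vv^*/\varepsilon)/n)$. The length depends on neither $n$ nor the size of the attack.
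2. On arbitrary data, a list of length $O(v\log n)$ gives untraced error $O(\mathrm{opt}+v/n)$, even if the attacker knows the learner's randomness.
3. When $400\ln n\le v\le\sqrt n$ and $n$ is large, some classes need length $\Omega(v)$ to reach error $O(v/n)$.

## 1 Introduction

The random subspace method predicts by a vote over random subsets of its input. Applied to training examples it is bagging, which gives certified defenses against poisoning (Jia et al., 2021). Such defenses have a hard limit. For a class of VC dimension $v$ and $n$ training examples, an attacker who targets the test point and replaces $T$ examples forces an error of order $\min\{1,vT/n\}$ (Hanneke et al., 2022). If insertions are unlimited, even linear classifiers cannot be learned robustly (Blum et al., 2021).

Wang and Jia (2026) ask what can still be certified after a defense is broken. Their method, EnsembleSHAP, reports the $e$ most important features of a prediction. They bound from below how many modified features must be reported when an attack flips the label. Their certificate is tied to one ensemble and weakens as the attack grows, and they leave provably secure attribution for general models as future work.

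We take up the training-data form of that question. *Can every learnable class be learned so that a short explanation exposes the attacker, however large the attack is?*

One simple method trains on a single random bag and reports the whole bag. Its error is then limited by the length of the report, however much data is available. Boosting improves this trade-off, but its reports still grow as the target error shrinks. We show that this growth is unnecessary.

**Our contributions.** Throughout, labels are binary and the attacker only inserts examples.

- **Bounded explanations for every VC class (Theorem 1).** On realizable data, a list whose length depends only on the class and on $\varepsilon$ gives untraced error $O(n^{-1+\varepsilon})$, against any number of insertions. Hence such tracing is possible exactly when the class is PAC learnable. The learner is not computationally efficient.
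- **The clean-data rate (Theorem 2).** With $O(v\log n)$ reported examples, an oracle-efficient learner has untraced error $O(\mathrm{opt}+v/n)$ on arbitrary distributions, where $\mathrm{opt}$ is the best error in the class.
- **A lower bound (Theorem 3).** For $400\ln n\le v\le n$, there are classes on which lists shorter than a constant times $v/\ln n$ improve on the rate $\min\{1,vT/n\}$ by at most a factor $O(\ln n)$.

## 2 Background and Related Work

### 2.1 Certified defenses against poisoning

Bagging (Jia et al., 2021) and partition aggregation (Levine and Feizi, 2021) certify a prediction when most base models see no poison. A bag of about $n/(10T)$ examples usually avoids $T$ insertions, so bagging an optimal learner has error $O(vT/n)$ on realizable data. Gao et al. (2021) and Hanneke et al. (2022) developed the learning theory of attacks that target a test point. These guarantees concern the label alone.

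### 2.2 Attribution and compression

**Tracing attacks.** Poison forensics (Shan et al., 2022) and traceback for retrieval systems (Chen et al., 2026; Cui and Liu, 2026) locate malicious data empirically. Gouleakis et al. (2018) verify a few records in order to certify a computed value or find an invalid record. Our guarantee is modeled on the certified detection of Wang and Jia (2026).

**Stable compression.** A compression scheme is *stable* if deleting unselected examples does not change its output (Bousquet et al., 2020). If such a scheme selects no poison, the poison had no effect. Da Cunha et al. (2025) obtain stable randomized schemes from boosting, and Livni et al. (2024) use this approach for credit attribution in every VC class. These are the closest earlier results. On realizable data they give lists of length logarithmic in $n$.

**Limitations of existing methods.** Every VC class has an ordinary compression scheme of bounded size (Moran and Yehudayoff, 2016). This does not give tracing, because poison can steer which *clean* examples are selected. To our knowledge, it is open whether every VC class has a *stable* scheme of bounded size. Theorem 1 bypasses that question by choosing a separate list for each test point.

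## 3 Algorithm Design

### 3.1 Problem Formulation

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ with VC dimension at most $v$. Let the dual class $\{h\mapsto h(x):x\in\mathcal X\}$ have VC dimension at most $v^*$. We take $v,v^*\ge1$, and one can always take $v^*<2^{v+1}$ (Assouad, 1983). The usual measurability conditions are assumed.

A clean sample $S\sim D^n$ and a test example $(x,y)\sim D$ are drawn independently. The attacker sees $D$, $S$ and $(x,y)$. It inserts a finite collection $P$ of arbitrary labeled examples at arbitrary positions, producing a list $Q$. The learner sees $Q$, $x$ and $n$. It outputs a label $\hat y$ and an explanation $E$ consisting of at most $e$ positions of $Q$. Its **untraced error** is
$$\Pr[\hat y\ne y\ \text{ and }\ E\cap P=\emptyset].$$
Without an attack, this is the ordinary error. We write $\mathrm{opt}=\inf_{h\in\mathcal H}\Pr_D[h(x)\ne y]$, and call $D$ *realizable* if some $h\in\mathcal H$ has error zero. Deletions are excluded because they leave nothing to report.

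We use one standard fact (see Vershynin, 2018, Section 8.3).

**Fact 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions with VC dimension at most $d$, where $d\ge1$. For $m$ i.i.d. points,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_i f(z_i)-\mathbb Ef\Big|\le C_0\sqrt{d/m}.$$
For $m$ fixed points and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_f|\sum_i\sigma_if(z_i)|\le C_0\sqrt{dm}$.

The loss class $\{(x,y)\mapsto\mathbb I(h(x)\ne y):h\in\mathcal H\}$ has VC dimension at most $v$. We fix a deterministic empirical risk minimizer (ERM) for $\mathcal H$, and the bag size $k=\lceil10^4C_0^2v\rceil$.

### 3.2 Design Goal

We want the explanation to be short, the untraced error to be close to the clean-data rate, and neither quantity to depend on $|P|$. Our first design has a length independent of $n$. Our second pays a factor $\log n$ in length for the optimal rate and for efficiency.

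### 3.3 Our Design

**A potential for weighted bagging.** Let $Z$ be a finite list of labeled examples. A *bag* $\omega$ is a sequence of $k$ pairs, each consisting of a position of $Z$ and a guessed label. Let $h_\omega$ be the output of ERM on those instances with the guessed labels. The set $\mathcal W(Z)$ of bags has size $(2|Z|)^k$. Neither this set nor the hypotheses $h_\omega$ depend on the labels of $Z$.

For a distribution $\pi$ on $\mathcal W(Z)$, define
$$\mathrm{err}_Z(\pi)=\max_{(x',y')\in Z}\ \Pr_{\omega\sim\pi}[h_\omega(x')\ne y'].$$
The potential of $Z$ is
$$\Phi(Z)=\max_\pi\big[\mathrm{Ent}(\pi)-\Lambda\,\mathrm{err}_Z(\pi)\big],\qquad\Lambda=20k\ln(2n+2),\tag{1}$$
where $\mathrm{Ent}$ is Shannon entropy in nats. It measures how diverse an ensemble can be while its vote fits every example. Entropy-regularized margin programs of this kind are familiar from boosting (Warmuth et al., 2008).

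For a distribution $\alpha$ on the positions of $Z$, let $L_\alpha(h)$ be the $\alpha$-weighted error of $h$. The minimax theorem and the Gibbs variational formula give
$$\Phi(Z)=\min_\alpha\ \ln\sum_{\omega\in\mathcal W(Z)}\exp\big(-\Lambda L_\alpha(h_\omega)\big).\tag{2}$$

Given $n\ge2$ and $\varepsilon\in(0,1]$, set
$$r_0=\lceil36C_0^2v^*\rceil,\qquad g=\frac{\varepsilon\ln n}{8r_0},\qquad\eta=\frac g{4\Lambda},\qquad r=\Big\lceil\frac{C_0^2v^*}{\eta^2}\Big\rceil.$$
The logarithms in $g$ and $\Lambda$ cancel, so $1/\eta=O(vv^*/\varepsilon)$. This cancellation is what makes the length independent of $n$.

We attach two small objects to $Z$.

- An **audit set** is a multiset $A$ of $\lceil C_0^2v/\eta^2\rceil$ positions whose empirical error $L_A(h)$ is within $\eta$ of $L_\alpha(h)$ for every $h\in\mathcal H$, where $\alpha$ attains (2). It exists by Fact 1.
- A **committee** is a random tuple $\vec\omega\in\mathcal W(Z)^r$, drawn with probability proportional to $\exp(-r\Lambda\,\mathrm{err}_Z(\vec\omega))$. Here $\vec\omega$ is read as the uniform distribution on its entries.

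**The entropy tracer.** Let $Q_c$ be $Q$ with $(x,c)$ appended.

1. Predict a label $\hat y$ that maximizes $\Phi(Q_{\hat y})$.
2. Report an audit set of $Q_{1-\hat y}$, together with all positions used by a committee of $Q_{\hat y}$. Omit the appended position.

The prediction is deterministic. The committee is drawn with coins that the attacker does not see.

**The capped booster.** Each example carries a seed, consisting of a uniform part number in $\{1,\dots,5\}$ and $kL$ independent standard exponential variables $\xi_{t,j}$. The attacker may see all clean seeds and choose the seeds of its own examples.

In each nonempty part, start with levels $\ell(z)=0$ and cap $b=0$. For $t=1,\dots,L$:

1. For $j=1,\dots,k$, draw the example that minimizes $\xi_{t,j}(z)2^{-\ell(z)}$. Let $h_t$ be the output of ERM on these $k$ draws.
2. If $h_t$ errs on at most $k/100$ draws, *accept* it. Add one to $b$, and add one to the level of every example that $h_t$ misclassifies.
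3. Otherwise subtract one from $b$, and replace each level $\ell(z)$ by $\min\{\ell(z),b\}$.

Each part predicts by the majority of its accepted hypotheses, or by a fixed member of $\mathcal H$ if it has none. The learner predicts by the majority of the five parts and reports every drawn example.

Capping weights comes from smooth boosting (Servedio, 2003). Here the cap moves only in response to reported examples, so unreported poison cannot move it.

## 4 Theoretical Analysis

### 4.1 Properties of the Potential

Write $Z\subseteq Z'$ when $Z$ is a sublist of $Z'$ with the same labels. The first two properties say that inserted examples cannot move the potential far without being reported. They hold however long $Z'$ is.

**Property 1 (A decrease is exposed).** If $Z\subseteq Z'$ and an audit set of $Z'$ lies in $Z$, then $\Phi(Z')\ge\Phi(Z)-\Lambda\eta$.

**Property 2 (An increase is exposed).** If $Z\subseteq Z'$, then a committee of $Z'$ uses only positions of $Z$ with probability at most $\exp\big(r[\Phi(Z)-\Phi(Z')+\Lambda\eta]\big)$.

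The third property says that the potential strongly prefers the true label at almost every point. Let $Z^i$ be $Z$ with its $i$-th label flipped, and let
$$K=\big\lceil\max\{n^\varepsilon,\ \Lambda/g,\ 16\}\big\rceil=O(n^\varepsilon+vv^*/\varepsilon).$$

**Property 3 (Few flips are cheap).** Suppose $Z$ has $n+1$ examples and is labeled by a member of $\mathcal H$. Then fewer than $K$ positions $i$ satisfy $\Phi(Z^i)>\Phi(Z)-g$.

Appendix A contains the proofs.

### 4.2 Certified Detection with Bounded Explanations

**Theorem 1.** Let $n\ge2$ and $\varepsilon\in(0,1]$, and let $D$ be realizable. The entropy tracer reports $O((vv^*)^3/\varepsilon^2)$ examples. With probability at least $1-K/(n+1)$ over $S$ and $(x,y)$, the following holds for every $Q$ obtained from $S$ by insertions:
$$\hat y=y\qquad\text{or}\qquad\Pr[E\cap P=\emptyset]\le n^{-20}.$$
The last probability is over the committee. In particular, the untraced error is $O\big((n^\varepsilon+vv^*/\varepsilon)/n\big)$.

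Intuitively, the true label leads by $g$ on the clean data. To reverse this lead, the attacker must lower the potential of the true label or raise that of the false one. The audit set exposes the first move and the committee exposes the second. The proof is in Appendix B.

**Corollary 1.** A class $\mathcal H$ has finite VC dimension if and only if there are a fixed $e$ and a learner with lists of length $e$ whose untraced error tends to zero as $n\to\infty$, uniformly over realizable distributions and insertion attacks.

One direction is Theorem 1. For the other, take $P=\emptyset$ and apply the classical VC lower bound.

### 4.3 Certified Detection at the Clean-Data Rate

**Theorem 2.** Let $D$ be arbitrary and $L\ge1$. The capped booster reports $O(vL)$ examples and makes at most $5L$ calls to ERM, each on $O(v)$ examples.

Almost surely over the clean seeds, the following holds for every insertion attack and every choice of poison seeds: if $E\cap P=\emptyset$, the learned classifier is exactly the one learned from $S$. The untraced error is
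$$O\big(\mathrm{opt}+v/n+\exp(-L/50)\big).$$

Taking $L=O(\log(2+n/v))$ gives $O(\mathrm{opt}+v/n)$. On realizable data this is the optimal order even without an attacker. The proof is in Appendix C.

### 4.4 Limits of Short Explanations

**Theorem 3.** Let $n\ge2$, $400\ln n\le v\le n$, $0\le e\le v/100$ and $T\ge1$ hold for integers $n,v,e,T$. There is a finite class of VC dimension at most $v$ with the following property. For every learner with lists of length at most $e$, even one with private randomness, some realizable distribution and some attack with at most $T$ insertions force untraced error at least
$$10^{-6}\,\min\Big\{1,\frac{vT}{n\ln n}\Big\}\;n^{-400e/v}.$$

If moreover $e\le v/\ln n$, the last factor is at least an absolute constant. The bound is then within $O(\ln n)$ of what bagging achieves with no explanation.

If $T=n$, $v\le\sqrt n$ and $n$ is large, then error $O(v/n)$ requires $e=\Omega(v)$. In this range, Theorems 2 and 3 place the necessary length between $\Omega(v)$ and $O(v\log n)$. The proof is in Appendix D.

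## 5 Conclusion and Future Work

On realizable binary data, every VC class can be learned so that explanations of bounded length trace unlimited insertion attacks. The guarantee is that the list contains a poisoned example. It does not identify all the poison, and it concerns training examples rather than test-time features.

Three questions remain. Can bounded lists reach the exact rate $O(1/n)$? Can the length in Theorem 1 be made polynomial in $v$ alone, given that $v^*$ may be exponential in $v$? Can the entropy tracer, which sums over all bags and committees, be made efficient?

## A Proofs for Properties

We use Fact 1 for the dual class in the following form, as in Moran and Yehudayoff (2016). If $\omega_1,\dots,\omega_m$ are drawn independently from $\pi$, then
$$\mathbb E\max_{x'}\Big|\frac1m\sum_{t}h_{\omega_t}(x')-\mathbb E_{\omega\sim\pi}h_\omega(x')\Big|\le C_0\sqrt{v^*/m}.\tag{3}$$

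**Proof of Property 1.** Let $\alpha$ attain (2) for $Z'$, and let $A$ be the corresponding audit set. The uniform distribution on $A$ is a candidate in (2) for $Z$. Since $\mathcal W(Z)\subseteq\mathcal W(Z')$,
$$\Phi(Z)\le\ln\sum_{\omega\in\mathcal W(Z)}\exp(-\Lambda L_A(h_\omega))\le\ln\sum_{\omega\in\mathcal W(Z')}\exp(-\Lambda L_\alpha(h_\omega)+\Lambda\eta)=\Phi(Z')+\Lambda\eta.\qquad\square$$

**Proof of Property 2.** Let $\pi$ attain (1) for $Z'$. By (3) and the choice of $r$, a tuple $\vec\omega\sim\pi^r$ satisfies $\mathbb E\,\mathrm{err}_{Z'}(\vec\omega)\le\mathrm{err}_{Z'}(\pi)+\eta$. The Gibbs variational inequality then bounds the total weight of all committees:
$$\ln\sum_{\vec\omega\in\mathcal W(Z')^r}\exp(-r\Lambda\,\mathrm{err}_{Z'}(\vec\omega))\ge r\,\mathrm{Ent}(\pi)-r\Lambda\big(\mathrm{err}_{Z'}(\pi)+\eta\big)=r\big(\Phi(Z')-\Lambda\eta\big).$$

Now let $\alpha$ attain (2) for $Z$. A maximum over $Z'$ is at least an average over $Z$, so $r\,\mathrm{err}_{Z'}(\vec\omega)\ge\sum_tL_\alpha(h_{\omega_t})$. The committees inside $Z$ therefore have total weight at most
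$$\Big(\sum_{\omega\in\mathcal W(Z)}\exp(-\Lambda L_\alpha(h_\omega))\Big)^r=\exp(r\Phi(Z)).$$
Dividing the two bounds proves the claim. $\square$

**Proof of Property 3.** Suppose that a set $I$ of $K$ positions satisfies $\Phi(Z^i)>\Phi(Z)-g$ for all $i\in I$. Let $\pi_i$ attain (1) for $Z^i$, and put $\theta_i=\mathrm{err}_{Z^i}(\pi_i)$. All the $\pi_i$ are distributions on the same set $\mathcal W(Z)$. We show that their average has value greater than $\Phi(Z)$ in (1).

*Step 1: each $\pi_i$ fits $Z^i$.* Fix any distribution $\alpha$ on $Z$. By Fact 1, some $k$ examples of $Z$ approximate $L_\alpha$ within $1/100$ on all of $\mathcal H$. Form a bag $\omega$ from them with their true labels. Then $h_\omega$ makes no error on the bag, so $L_\alpha(h_\omega)\le1/100$. By (2), $\Phi(Z)\ge-\Lambda/100$.

We also have $\mathrm{Ent}(\pi_i)\le k\ln(2n+2)=\Lambda/20$ and $g\le\Lambda/20$. Hence
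$$\Lambda\theta_i=\mathrm{Ent}(\pi_i)-\Phi(Z^i)<\frac\Lambda{20}+\frac\Lambda{100}+\frac\Lambda{20},$$
so $\theta_i<1/8$.

*Step 2: a few bags identify $i$.* Draw $\iota$ uniformly from $I$, and then draw $\omega_1,\dots,\omega_{r_0}$ independently from $\pi_\iota$. By (3) and Markov's inequality, with probability at least $1/2$ all the deviations in (3) are below $1/3$.

Since $1/8+1/3<1/2$, the majority of the $r_0$ hypotheses then agrees with $Z^\iota$ at every position. It disagrees with $Z$ at position $\iota$ alone, and so reveals $\iota$. Fano's inequality and $K\ge16$ give
$$\mathrm I(\iota;\omega_1,\dots,\omega_{r_0})\ge\tfrac12\ln K-\ln2\ge\tfrac14\ln K.$$

The bags are i.i.d. given $\iota$, so the left side is at most $r_0\,\mathrm I(\iota;\omega_1)$. Writing $\bar\pi=\frac1K\sum_{i\in I}\pi_i$, we obtain
$$\mathrm{Ent}(\bar\pi)-\frac1K\sum_{i\in I}\mathrm{Ent}(\pi_i)=\mathrm I(\iota;\omega_1)\ge\frac{\ln K}{4r_0}\ge2g.$$

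*Step 3: the average fits $Z$.* Each position is flipped in at most one of the lists $Z^i$. Thus $\mathrm{err}_Z(\bar\pi)\le\frac1K\sum_i\theta_i+\frac1K$. Using $\Lambda/K\le g$,
$$\Phi(Z)\ge\mathrm{Ent}(\bar\pi)-\Lambda\,\mathrm{err}_Z(\bar\pi)\ge\frac1K\sum_{i\in I}\Phi(Z^i)+2g-g>\Phi(Z).$$
This is a contradiction. $\square$

## B Proof for Certified Detection with Bounded Explanations

The length of the list is at most
$$\lceil C_0^2v/\eta^2\rceil+rk=O(vv^*/\eta^2)=O((vv^*)^3/\varepsilon^2).$$

Let $Z$ be $S$ with $(x,y)$ appended, and let $Z^-$ be $S$ with $(x,1-y)$ appended. The examples of $Z$ are exchangeable, and $\Phi$ is invariant under reordering. The leave-one-out argument (Haussler et al., 1994) and Property 3 show that
$$\Phi(Z^-)\le\Phi(Z)-g\tag{4}$$
with probability at least $1-K/(n+1)$. This event does not involve the attacker.

Assume (4), and fix any $Q$ for which $\hat y\ne y$. Then $Z\subseteq Q_y$ and $Z^-\subseteq Q_{\hat y}$. If the audit set of $Q_y$ contains poison, the error is traced. Otherwise, the prediction rule, Property 1 and (4) give
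$$\Phi(Q_{\hat y})\ge\Phi(Q_y)\ge\Phi(Z)-\Lambda\eta\ge\Phi(Z^-)+g-\Lambda\eta.$$
By Property 2, the committee of $Q_{\hat y}$ avoids the poison with probability at most
$$\exp\big(-r(g-2\Lambda\eta)\big)=\exp(-rg/2).$$
Finally, $r\ge16\Lambda^2/g^2$ and $g\le\Lambda$. Hence this probability is at most $\exp(-\Lambda)\le n^{-20}$. $\square$

## C Proof for Certified Detection at the Clean-Data Rate

**A clean list implies an unchanged classifier.** Almost surely, no two clean examples tie in any draw. The level of an example depends only on that example and on the earlier draws. If the winner of a draw in $Q$ is clean, it also wins that draw in $S$.

By induction, if every drawn example is clean, then the runs on $Q$ and $S$ have the same draws and the same hypotheses. It remains to bound the error of the run on $S$.

**Training margins.** Fix a part with $m\ge1$ examples. Let $h^*\in\mathcal H$ make the fewest mistakes on it, and let $o$ be their number. Put $\Sigma=\sum_z2^{\ell(z)}$. Given the past, the draws of a round are i.i.d. with probabilities $2^{\ell(z)}/\Sigma$. At all times $\ell(z)\le b$.

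A rejection lowers exactly the examples at level $b$, each by one, and there are at most $\Sigma2^{-b}$ of them. A rejection also requires $h^*$ to err on more than $k/100$ draws. By Markov's inequality, this has probability at most $100\,o\,2^b/\Sigma$. So the expected number of examples lowered in a round is at most $100\,o$.

An accepted hypothesis multiplies $\Sigma$ by one plus its weighted error. That error is at most $1/100$ plus the uniform deviation of the draws, whose mean is at most $1/100$ by Fact 1. A rejection does not increase $\Sigma$. Therefore the final value satisfies $\mathbb E\Sigma\le1.02^Lm$.

Call an example *settled* if it is lowered at most $L/16$ times and its final level is at most $L/16$. By Markov's inequality, the expected number of unsettled examples is at most
$$1600\,o+1.02^L2^{-L/16}m\le1600\,o+m\exp(-L/50).\tag{5}$$

Let $s$ be the number of accepted hypotheses, so the final cap is $2s-L$. A settled example is misclassified by at most $L/8$ of them. Its level is at least $-L/16$, so $2s-L\ge-L/16$ and $s\ge15L/32$. It is therefore misclassified by less than a third of the accepted hypotheses.

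**Generalization.** We adapt the argument of Aden-Ali et al. (2024), which Høgsgaard et al. (2024) applied to voting classifiers.

Let $\varphi$ be $0$ on $[0,1/3]$, be $1$ on $[1/2,1]$, and be linear in between. For $f$ in the convex hull of $\mathcal H$, let $\psi_f(x,y)=\varphi(|f(x)-y|)$. When $f$ is the average vote of the part, $\psi_f$ equals $1$ on errors and $0$ on settled examples.

Fix a set $R$ of labeled examples, and let $z_1,\dots,z_m\sim D$ be the part. We claim that
$$\mathbb E\sup_f\Big[\mathbb E_D[\psi_f\mathbb I_R]-\frac1m\sum_{j}\psi_f(z_j)\mathbb I_R(z_j)\Big]\le12C_0\sqrt{vD(R)/m}.\tag{6}$$
Symmetrization costs a factor $2$, and contraction for $\varphi$ costs a factor $6$. Taking a convex hull does not change a Rademacher supremum. Fact 1, applied to the sample points in $R$, and Jensen's inequality then give (6).

Let $p(z)$ be the probability that a part of size $m$ errs on $z$. For $i\ge0$, put $R_i=\{z:2^{-i-1}<p(z)\le2^{-i}\}$. Let $u_i$ be the expected fraction of the part that is unsettled and lies in $R_i$. Since $\mathbb Eo\le m\cdot\mathrm{opt}$, (5) gives $\sum_iu_i\le1600\,\mathrm{opt}+\exp(-L/50)$. By (6),
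$$2^{-i-1}D(R_i)\le u_i+12C_0\sqrt{vD(R_i)/m}.$$
It follows that $D(R_i)\le2^{i+2}u_i+4^{i+2}(12C_0)^2v/m$. Thus
$$\mathbb E_Dp^3\le\sum_i8^{-i}D(R_i)=O\Big(\mathrm{opt}+\exp(-L/50)+\frac v{m+1}\Big).$$
The final bound is trivially true for $m=0$ as well.

Given their sizes, the five parts are independent. The final vote errs only if three of them err. Since $p_1p_2p_3\le(p_1^3+p_2^3+p_3^3)/3$, its error is at most twice the sum of the five values of $\mathbb E_Dp^3$. Each size is binomial with $\mathbb E[1/(m+1)]\le5/n$, which completes the proof. $\square$

## D Proof for Limits of Short Explanations

*Proof sketch.* The target is a secret matrix that satisfies many parity checks, and each example reveals some of its columns. The clean distribution omits all examples that reveal one particular column. The attacker supplies those examples with one bit changed. The learner sees a violated check but cannot tell which column caused it, and the test label depends on the answer.

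**A random design.** Set
$$\delta=\frac{40\ln n}v\le\frac1{10},\qquad u=\lfloor v/5\rfloor,\qquad G=4n^2u^4,\qquad M=G^2\le n^{12}.$$
The hypotheses of the theorem force $n\ge v\ge400$.

Call the elements of $[n]$ *slots* and the elements of $[M]$ *columns*. Each column $a$ gets a *hole* $B_a\subseteq[n]$, which contains each slot independently with probability $\delta$. Each slot $z$ gets an independent uniformly random map $[M]\to[G]$, whose fibers are the *$z$-groups*. With positive probability, all of the following hold.

- **(a)** For every set $W$ of $5u$ slots, at most $u$ columns have $|B_a\cap W|\le1$.
- **(b)** For every set of $u$ columns, fewer than $4u$ slots $z$ have a $z$-group containing two of these columns.
- **(c)** Every group $R$ has at most $2G$ columns. Moreover, let $\chi\in\{0,1\}$, let $F$ be a set of at most $e+1$ slots, and put $\rho=(1-\delta)^{|F|}$. Then the set
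$$R(\chi,F)=\{a\in R:\ a\equiv\chi\ (\mathrm{mod}\ 2),\ B_a\cap F=\emptyset\}$$
has at least $\rho G/4$ columns, and no slot lies in more than $\delta\rho G$ of their holes.

For (a), a given column qualifies with probability at most $(1+5u)(1-\delta)^{5u-1}\le2n^{-19}$. The failure probability is at most $(n^5M\cdot2n^{-19})^{u+1}\le(2n^{-2})^{u+1}$.

For (b), the failure probability is at most $M^u(nu^2/G)^{4u}=16^{-u}$.

For (c), there are at most $n^v$ binomial counts to control. Their means are $G$, $\rho G/2$ and $\delta\rho G/2$, the last being for slots outside $F$. Since $\rho\ge n^{-80(e+1)/v}\ge1/n$, each mean is at least $80u^4\ln n$. By Chernoff's bound, each count leaves its stated range with probability at most $n^{-2v}$.

Fix a design satisfying (a), (b) and (c).

**The class.** A matrix $c\in\mathbb F_2^{[n]\times[M]}$ is *legal* if, for each slot $z$, row $z$ sums to zero on every $z$-group. For any matrix $c$, let $c|_z$ consist of the entire columns $a$ with $z\in B_a$, and let $\lambda_z(c)=\sum_{a\text{ odd}}c_{z,a}$.

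The instances are all pairs $(z,\gamma)$, where $\gamma$ has the shape of $c|_z$, together with one dummy instance. For each legal $c$, define
$$h_c(z,\gamma)=1\iff\gamma=c|_z\ \text{ and }\ \lambda_z(c)=1,$$
and let $h_c$ be $0$ on the dummy. For any matrix $c$, write $\mathrm{ex}_c(z)=((z,c|_z),\lambda_z(c))$. Let $\mathrm{ex}_c(0)$ be the dummy with label $0$.

**Its VC dimension is below $5u$.** Suppose that $5u$ instances are shattered. Some legal $c^0$ labels them all $1$, so they have distinct slots. Call this set of slots $W$, and let $U=\{a:|B_a\cap W|\le1\}$. By (a), $|U|\le u$.

For $z\in W$, choose a legal $c^z$ that gives label $0$ only to the instance in slot $z$. The legal matrix $\Delta=c^z+c^0$ vanishes on every column whose hole meets $W\setminus\{z\}$. So all its nonzero columns lie in $U$. There are two cases.

- If $\Delta|_z\ne0$, some column of $U$ has $B_a\cap W=\{z\}$. This can happen for at most $u$ slots.
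- Otherwise $\lambda_z(\Delta)=1$, so row $z$ of $\Delta$ is nonzero. By legality, some $z$-group contains two columns of $U$. By (b), this happens for fewer than $4u$ slots.

Hence $|W|<5u$, a contradiction.

**The distribution and the attack.** Let $t=\min\{T,\lceil\delta n\rceil\}\le2\delta n$ and $\mu=t/(100\delta n)\le1/50$. Let $\nu$ give mass $\mu/n$ to each slot and mass $1-\mu$ to $0$.

Choose a column $a$ and a legal matrix $c$ uniformly and independently. Let $\nu_a$ be $\nu$ conditioned on avoiding $B_a$. The clean distribution is the image of $\nu_a$ under $\mathrm{ex}_c$, and it is realized by $h_c$.

To define the attack, consider drawing $q\sim\nu^{n+t}$. Call $q$ *feasible* if at most $t$ of its entries lie in $B_a$. In that case, let $I$ be a uniform set of $n$ positions among those whose entries avoid $B_a$. Conditioned on feasibility, $q_I$ has law $\nu_a^n$.

The attacker samples $(q,I)$ from this law, conditioned on $q_I$ being the slot sequence of the clean sample. If the test slot is $w\ne0$, it forms $c'$ by flipping the entry $(w,a)$ of $c$. It places the clean sample at the positions in $I$, and inserts $\mathrm{ex}_{c'}(q_j)$ at each of the other $t$ positions $j$. If $w=0$, it does nothing.

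**The untraced error.** Conditioning only raises the probabilities of the outcomes it keeps. So we get a lower bound by drawing $a$, $c$, $q\sim\nu^{n+t}$ and $w\sim\nu$ independently, and counting only outcomes in which $q$ is feasible and $w\notin B_a$.

With probability at least $\mu/2$, the following all hold: $w\ne0$, the slot $w$ does not occur in $q$, and $q$ has at most $8\mu n$ nonzero entries. Fix such $w$ and $q$.

On the outcomes we count, every clean example satisfies $\mathrm{ex}_c(q_j)=\mathrm{ex}_{c'}(q_j)$, and the test instance is $(w,c'|_w)$. The learner's input is thus a fixed function of $(c',w,q)$. Fix $c'$ and the learner's coins as well. This determines its prediction and its list.

The matrix $c'$ violates the parity of exactly one $w$-group $R$. Flipping any entry $(w,a)$ with $a\in R$ makes it legal, so $a$ is conditionally uniform on $R$. The true label is $\lambda_w(c')+a \pmod 2$. Hence the prediction is wrong for one parity $\chi$ of $a$.

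Let $F$ consist of $w$ and the nonzero slots of the reported examples. By (c), $a\in R(\chi,F)$ with probability at least $(1-\delta)^{e+1}/8$.

Given this event, each slot lies in $B_a$ with probability at most $4\delta$, again by (c). The expected number of entries of $q$ in $B_a$ is then at most $32\delta\mu n=0.32\,t$. So $q$ is feasible with conditional probability at least $1/2$.

All reported positions now have entries outside $B_a$. They all belong to $I$, and hence are clean, with probability at least
$$\prod_{i=0}^{e-1}\frac{n-i}{n+t-i}\ge(1-4\delta)^e.$$

Multiplying these bounds, the untraced error averaged over $(a,c)$ is at least
$$\frac\mu{32}(1-\delta)^{e+1}(1-4\delta)^e\ge\frac\mu{40}\exp(-10\delta e)=\frac\mu{40}\,n^{-400e/v}.$$
Some fixed pair $(a,c)$ attains this average. Since $\mu\ge\frac1{4000}\min\{1,vT/(n\ln n)\}$, the theorem follows. $\square$
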